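# Testing Juntas with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the adaptive query complexity of junta testing up to an additive linear term. For every fixed $0<\epsilon<1/2$ and every $n\ge k^3$, distinguishing boolean $k$-juntas on $n$ variables from functions that are $\epsilon$-far from them under the uniform distribution takes
$$k\log_2 k\pm O_\epsilon(k)$$
queries. Previously only the order of growth $\Theta(k\log k)$ was known.

The threshold is sharp. For large $k$, a tester with $k\log_2k-ck$ queries beats random guessing by at most $O_\epsilon(2^{-c/5})$, even if two-sided error is allowed. Conversely, a new tester with one-sided error achieves any constant error probability with $k\log_2k+O(k/\epsilon)$ queries. It halves the leading term of the best previous bound, and it works for all finite product domains, finite ranges, and product distributions.

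**Keywords:** Property testing, juntas, lower bounds, reversible Markov chains, Efron-Stein decomposition

## 1. INTRODUCTION

Suppose that the outcome of an experiment is a function of many adjustable features, and we suspect that at most $k$ of them matter. A function of this kind is a *$k$-junta*. Each evaluation costs an experiment, so we would like to know how many evaluations it takes to check the suspicion.

Blais [3] showed that $O(k/\epsilon+k\log k)$ evaluations distinguish $k$-juntas from functions that are $\epsilon$-far from every $k$-junta. His tester groups the features at random and uses binary search to find groups that affect the outcome. For fixed $\epsilon$, these searches account for almost all of its queries.

This article determines how much of that cost can be saved. The searches can be shortened to $\log_2 k+O_\epsilon(1)$ queries each, and no tester of any design can improve the resulting total by more than $O_\epsilon(k)$. From here on, $\log$ denotes the logarithm to base 2.

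### 1.1 Previous work

Fischer *et al.* [11] gave the first testers for $k$-juntas, with $\tilde O(k^2)/\epsilon$ queries. The tester of Blais [3] searches among $\Theta(k^9/\epsilon^5)$ groups, so it makes $9k\log k+O(k/\epsilon)$ queries. For boolean functions, Blais, Weinstein, and Yoshida [5] showed that $\Theta(k^2)$ groups suffice, which gives $2k\log k+O(k/\epsilon)$. To our knowledge this is the best previous leading term. Using fewer groups in that tester cannot improve it: with $o(k^2)$ groups, two of $k+1$ relevant variables are likely to share a group.

Chockler and Gutfreund [9] proved an $\Omega(k)$ lower bound. Blais and Kane [4] obtained the explicit bound $k-o(k)$ for the related problem of testing $k$-linearity. Sağlam [13] proved that $\Omega(k\log k)$ queries are needed to test $k$-linearity, and his argument gives the same bound for juntas. This settled the order of growth for fixed $\epsilon$, but not the leading constant.

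Other versions of the problem behave differently. See Chen *et al.* [8] for non-adaptive testers, Bshouty and Haddad [7] for very small $\epsilon$, and Bao, Gao, and Yao [1] for quantum testers.

### 1.2 Our results

Our first result limits every possible improvement of these testers.

**THEOREM 1.1.** *For every $0<\epsilon<1/2$ there are constants $C_\epsilon$ and $k_\epsilon$ with the following property. Let $k\ge k_\epsilon$, $n\ge k^3$, and $c>0$. Every $\epsilon$-tester for $k$-juntas $f:\{0,1\}^n\to\{0,1\}$ under the uniform distribution that makes at most $k\log k-ck$ queries has error probability at least*
$$\tfrac12-C_\epsilon2^{-c/5}.$$

The tester may be adaptive and may have two-sided error. Our second result attains this limit in the full generality of [3].

**THEOREM 1.2.** *For all $k\ge1$ and $\epsilon,\delta\in(0,1)$, there is an adaptive $\epsilon$-tester for $k$-juntas with one-sided error at most $\delta$ that makes at most*
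$$k\log k+O\big(k/(\epsilon\delta^2)\big)$$
*queries. This holds for every finite product domain, finite range, and product distribution, with an absolute implied constant.*

**COROLLARY 1.3.** *Fix $\epsilon,\delta\in(0,1/2)$. For $n\ge k^3$, the query complexity of $\epsilon$-testing boolean $k$-juntas under the uniform distribution with error $\delta$ is $k\log k\pm O_{\epsilon,\delta}(k)$, with either one-sided or two-sided error.*

In this setting, the best achievable error therefore falls from $0.49$ to $0.01$ within a window of $O_\epsilon(k)$ queries. We do not determine how the linear term depends on $\epsilon$ and $\delta$.

### 1.3 Our techniques

**The lower bound.** Following Sağlam [13], we generate the hard function by a reversible random walk and show that the tester cannot determine the length of the walk. For a walk of length $t$, the argument gives about $\frac12t\log t$ queries. The usual hard functions, parities [2, 4, 13], use one step per variable.

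Our functions use a few address bits to choose among many random parities on a common set of variables. (Address bits also appear in the lower bound of [8].) Adding a variable now takes two reversible steps, one that erases a row of a matrix and one that refills it. This doubles the length of the walk, and with it the bound.

We also need an inequality for walks. Sağlam's near log-convexity theorem compares walks of lengths $t-2$, $t$, and $t+2$ up to a constant factor, whereas Theorem 1.1 needs a factor close to 1. We prove the required statement directly. The idea of reversing one step of a conditioned walk, and accounting for it by relative entropy, comes from [13].

**The upper bound.** We retain the random partitions and Efron-Stein analysis of [3], and the binary search of Blum, Hellerstein, and Littlestone [6]. We use a sequence of partitions, from fine to coarse, and confine each search to $O_{\epsilon,\delta}(k)$ randomly selected parts. Confining a search in this way is familiar from Hwang's algorithm for group testing [12].

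The danger is that a coarse part may contain several important variables. The fine partitions must therefore deal with the highly sensitive inputs first, even when those inputs are rare. The tester achieves this by staying at an input for as long as it keeps yielding new parts.

## 2. PRELIMINARIES

Let $\Omega$ be a product distribution on a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, and let $f:\mathcal X\to\mathcal Y$ with $\mathcal Y$ finite. For $K\subseteq[n]$, the input $y_Kx_{\bar K}$ agrees with $y$ on $K$ and with $x$ elsewhere. A *random partition* into $s$ parts assigns each coordinate an independent uniform label in $[s]$. Parts may be empty.

### 2.1 Juntas

**DEFINITION 2.1 (JUNTAS AND TESTERS).** A function is a *$k$-junta* if some $k$ or fewer coordinates determine its value. It is *$\epsilon$-far* from being a $k$-junta if it disagrees with every $k$-junta with probability at least $\epsilon$ under $\Omega$.

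An *$\epsilon$-tester with error $\delta$* is a randomized query algorithm that accepts each $k$-junta, and rejects each $\epsilon$-far function, with probability at least $1-\delta$. The error is *one-sided* if $k$-juntas are always accepted. Queries are counted in the worst case.

**DEFINITION 2.2 (INFLUENCE).** $\operatorname{Inf}_f(K)=\Pr_{x,y\sim\Omega}[f(x)\ne f(y_Kx_{\bar K})]$.

**PROPOSITION 2.3 ([3]).** *If $f$ is $\epsilon$-far from being a $k$-junta and $|J|\le k$, then $\operatorname{Inf}_f([n]\setminus J)\ge\epsilon$.*

Indeed, $x\mapsto f(y_{\bar J}x_J)$ is a $k$-junta for each fixed $y$.

### 2.2 Efron-Stein decomposition

Identify the elements of $\mathcal Y$ with the standard basis of $\mathbb R^{\mathcal Y}$. We use the following standard fact [10, 3].

**THEOREM 2.4 (EFRON-STEIN).** *Every $F:\mathcal X\to\mathbb R^{\mathcal Y}$ has an orthogonal decomposition $F=\sum_{T\subseteq[n]}F^T$ in $L^2(\Omega,\mathbb R^{\mathcal Y})$, where each map $F\mapsto F^T$ is an orthogonal projection, such that for all $K\subseteq[n]$,*
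$$\mathbf E_y\,F(y_Kx_{\bar K})=\sum_{T\cap K=\emptyset}F^T(x).$$

Expanding the square gives
$$\mathbf E_{x,y}\|F(x)-F(y_Kx_{\bar K})\|^2=2\sum_{T\cap K\ne\emptyset}\|F^T\|_2^2.\tag{1}$$

For $f:\mathcal X\to\mathcal Y$, the numbers $\|f^T\|_2^2$ sum to 1. We write $\Pr_T$ and $\mathbf E_T$ for probabilities and expectations over a set $T$ drawn with these weights. By (1),
$$\operatorname{Inf}_f(K)=\Pr_T[T\cap K\neq\emptyset].\tag{2}$$
In particular, influence is monotone and subadditive.

## 3. MAIN RESULTS

### 3.1 The hard functions

Let $d=\lceil\log k\rceil$ and $N=n-d$. Write an input as $(\alpha,x)$, with *address* $\alpha\in\{0,1\}^d$ and *data* $x\in\{0,1\}^N$. An $N\times2^d$ matrix $z$ over $\mathbb F_2$ defines the function
$$f_z(\alpha,x)=\bigoplus_{i=1}^N z_{i,\alpha}\,x_i.$$
Every query to $f_z$ evaluates a linear form in $z$.

A *random row matrix* has a uniformly random vector in one uniformly chosen row and zeros elsewhere. Let $Z_m$ be the sum of $m$ independent random row matrices. Then $f_{Z_{k-d}}$ is always a $k$-junta. A constant number of additional rows makes the function far from every $k$-junta.

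**PROPOSITION 3.1.** *Fix $0<\epsilon<1/2$, and let $g$ be the least positive integer with $(1-2^{(1-g)/2})/2\ge\epsilon$. For large $k$ and $n\ge k^3$, the function $f_{Z_{k-d+2g}}$ is $\epsilon$-far from being a $k$-junta with probability $1-O_\epsilon(1/k)$.*

The proof is in Appendix A.

### 3.2 The algorithm

The tester appears in Figure 1, where $C_0$ is a sufficiently large absolute constant.

> **MULTISCALETEST**$(f,k,\epsilon,\delta)$
>
> Parameters: $b=2^L$ is the least power of two with $b\ge16k/\delta$, $\;M=\lceil C_0b/(\epsilon\delta)\rceil$, and $N_a=\lceil2^{-a/2}M\rceil$.
>
> 1. Set $S\leftarrow[n]$.
> 2. For each *phase* $a=L,L-1,\dots,0$, draw a fresh random partition of $S$ into $2^aM$ parts and run $N_a$ rounds.
> 3. **Accept.**
>
> A *round* draws $x\sim\Omega$, queries $f(x)$, and starts with one credit. While it has credit, it performs the following *trial*.
>
> - (a) Spend one credit. Select each remaining part of the current partition independently with probability $2^{-a}$. Let $R$ be the union of the selected parts, and draw $y\sim\Omega$.
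> - (b) The trial *succeeds* if at most $16M$ parts were selected and $f(y_Rx_{\bar R})\ne f(x)$.
> - (c) On success, gain 16 credits. If $k$ parts have already been removed during the execution, **reject**. Otherwise, find by binary search a selected part on which $f$ depends, and remove it from the partition and from $S$.

**Figure 1:** The tester of Theorem 1.2.

For the binary search, order the selected parts and change them from $x$ to $y$ one at a time. This gives a sequence of inputs whose endpoints have different values under $f$. At most $\lceil\log(16M)\rceil$ queries find two consecutive inputs with different values, and we remove the part on which they differ.

### 3.3 Main lemmas

The first lemma says that if a walk is not too unlikely to join two sets in $t$ steps, and longer walks are not much more likely to do so, then $t-2$ steps do almost as well.

**LEMMA 3.2 (WALK LEMMA).** *Let $(X_j)_{j\ge0}$ be a stationary reversible Markov chain on a finite set, with positive stationary distribution $\pi$. For sets of states $A,B$, put $\mu_j=\Pr[X_0\in A,\ X_j\in B]$. Suppose that $t\ge4$, $0<\theta\le1/2$, $\mu_t>0$, and*
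$$\text{(i)}\quad\sum_{i\ge0}(1-\theta)^i\mu_{t+i}\le\frac{\mu_t}{\theta^2},\qquad\quad\text{(ii)}\quad\frac{\mu_t^2}{\pi(A)\pi(B)}\ge\left(\frac{100}{\theta^5(t-1)}\right)^{t-1}.$$
*Then $\mu_{t-2}\ge(1-9\theta)\mu_t$.*

**LEMMA 3.3 (SOUNDNESS LEMMA).** *If $f$ is $\epsilon$-far from being a $k$-junta, then MULTISCALETEST accepts with probability at most $\delta$.*

We prove these lemmas in Sections 4 and 5, after deriving the two theorems from them.

### 3.4 Proof of Theorem 1.1

Put $q=k\log k-ck$ and $\theta=4\cdot2^{-c/5}$. We may assume $q\ge0$, so that $c\le\log k$. We may also assume $\theta\le1/2$, since otherwise the claim is trivial for $C_\epsilon\ge4$.

Fix a deterministic decision tree of depth at most $q$. Let $\omega_m(\ell)$ be the probability that $f_{Z_m}$ reaches the leaf $\ell$. We claim that
$$d_{\rm TV}(\omega_m,\omega_{m-1})\le11\theta\qquad\text{for }k-d<m\le k-d+2g.\tag{3}$$

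**The walk.** Form a bipartite graph. On one side are all $N\times2^d$ matrices. On the other are all such matrices with one row replaced by a blank. Join each matrix to the $N$ results of blanking one of its rows. Let $(X_j)$ be the simple random walk on this graph, started from the distribution $\pi$ proportional to degree. It is stationary and reversible, and $\pi$ gives all complete matrices the same mass.

Two steps from a complete matrix replace a uniformly chosen row by a uniform vector. This is the same as adding an independent random row matrix. Hence, given any complete matrix $X_0$, the difference $X_{2m}-X_0$ is distributed as $Z_m$.

Consider a leaf $\ell$ reached by some $f_z$. Since queries are linear forms, the matrices that reach $\ell$ form a coset $B$ of a linear subspace $A$. For these two sets,
$$\pi(A)=\pi(B),\qquad\mu_{2m}=\pi(A)\,\omega_m(\ell),\qquad\mu_{2m+1}=0.$$

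**Typical leaves.** Fix $m$ as in (3). Call $\ell$ *typical* if
$$\omega_m(\ell)\ge\theta2^{-q}\qquad\text{and}\qquad\omega_m(\ell)\ge\theta^2\sum_{i\ge0}(1-\theta)^{2i}\omega_{m+i}(\ell).$$
There are at most $2^q$ leaves, so those that fail the first condition have $\omega_m$-mass at most $\theta$. Those that fail the second have mass at most $\theta^2\sum_i(1-\theta)^{2i}\le\theta$.

For a typical leaf, condition (i) of Lemma 3.2 holds with $t=2m$. The left side of (ii) equals $\omega_m(\ell)^2\ge\theta^22^{-2q}$. For large $k$ we have $t-1\ge2k-2d\ge k$, and therefore $\theta^5(t-1)/100\ge8k2^{-c}$. It follows that
$$\begin{aligned}(t-1)\log\frac{\theta^5(t-1)}{100}&\ge3k+(2k-2d)(\log k-c)\\&\ge2q+3k-2d\log k\\&\ge2q+2\log(1/\theta),\end{aligned}$$
where the last step holds for large $k$ because $1/\theta\le k$. So (ii) holds as well.

Lemma 3.2 now gives $\omega_{m-1}(\ell)\ge(1-9\theta)\omega_m(\ell)$ for every typical leaf. Summing the positive parts of $\omega_m(\ell)-\omega_{m-1}(\ell)$ over all leaves proves (3).

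**Conclusion.** By (3), the probabilities with which the tree accepts $f_{Z_{k-d}}$ and $f_{Z_{k-d+2g}}$ differ by at most $22g\theta$. Averaging extends this to randomized algorithms. By Proposition 3.1, a tester with error $\delta$ must satisfy
$$1-2\delta\le22g\theta+O_\epsilon(1/k)=O_\epsilon(2^{-c/5}).\qquad\square$$

### 3.5 Proof of Theorem 1.2

MULTISCALETEST runs at most $\sum_aN_a\le4M+L+1\le5M$ rounds. Every trial spends a credit, so there are at most $5M+16k$ trials. There are at most $k$ binary searches. The number of queries is thus at most
$$10M+16k+k\lceil\log(16M)\rceil\le k\log k+11M+21k,$$
where we used $k\log(M/k)\le M$. Since $M=O(k/(\epsilon\delta^2))$, this is the stated bound.

If the tester rejects, it has found $k+1$ disjoint sets of coordinates: the $k$ removed parts and the final set $R$. For each of them it has two inputs that differ only within that set and have different values. A $k$-junta admits no such collection, so the error is one-sided. Lemma 3.3 bounds the error by $\delta$. $\square$

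## 4. PROOF OF THE WALK LEMMA

### 4.1 Overview of the proof

Let $P$ be the transition matrix, and put $\lambda=1-\theta$ and $\tau=t-1$. Define the following functions on the states:
$$u_j=P^j\mathbf 1_A,\qquad v_r=P^r\mathbf 1_B,\qquad h_r=\sum_{i\ge0}\lambda^iv_{r+i},\qquad p_r=v_r/h_r,$$
with $p_r=0$ where $h_r=0$. They satisfy
$$v_r\le h_r\le1/\theta,\qquad h_{r+1}=Ph_r,\qquad h_r\ge\lambda h_{r+1}.\tag{4}$$

We write $\Pr^*$ and $\mathbf E^*$ for the chain conditioned on $X_0\in A$ and $X_t\in B$. By reversibility,
$$\Pr{}^*[X_j=x]=\pi(x)u_j(x)v_{t-j}(x)/\mu_t.$$
With $r$ steps remaining, the conditioned chain moves according to $P^*_r(x,y)=P(x,y)v_{r-1}(y)/v_r(x)$. The values $u_j(X_j)$ and $v_{t-j}(X_j)$ are positive along its path.

We will show that the conditioned chain is likely to visit a state from which arriving two steps early is almost as probable as arriving on time. Section 4.2 shows that $p$ rarely drops along a step. Section 4.3 gives a weighted bound of the same kind for reversed steps, and shows that the weights have a large product. Section 4.4 combines these facts.

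### 4.2 Forward steps

For $r\ge1$ and $v_r(x)>0$, define
$$Q_r(x,y)=P(x,y)\frac{h_{r-1}(y)}{h_r(x)},\qquad D_r(x)=\{y:p_{r-1}(y)<\lambda p_r(x)\}.$$
By (4), $Q_r(x,\cdot)$ is a probability distribution. Moreover,
$$P^*_r(x,y)=Q_r(x,y)\,p_{r-1}(y)/p_r(x).\tag{5}$$

**PROPOSITION 4.1.** $\displaystyle\sum_{j=0}^{t-1}\mathbf E^*\,Q_{t-j}\big(X_j,D_{t-j}(X_j)\big)\le2/\theta^3$.

**PROOF.** The function $\phi(z)=z\ln z-z+1$ is nonnegative, and it is at least $\theta^2/2$ on $[0,\lambda]$. By (5),
$$\sum_yP_r^*(x,y)\ln\frac{p_{r-1}(y)}{p_r(x)}=\sum_yQ_r(x,y)\,\phi\!\left(\frac{p_{r-1}(y)}{p_r(x)}\right)\ge\frac{\theta^2}2Q_r(x,D_r(x)).$$
Set $x=X_j$ and $r=t-j$, take expectations, and sum over $j$. The left side telescopes to $\mathbf E^*\ln(p_0(X_t)/p_t(X_0))$. By $p_0\le1$, Jensen's inequality, and (i), this is at most
$$\ln\mathbf E^*\frac{h_t(X_0)}{v_t(X_0)}\le\ln\frac{\sum_i\lambda^i\mu_{t+i}}{\mu_t}\le\ln\frac1{\theta^2}\le\frac1\theta.\qquad\square$$

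### 4.3 Reversed steps

For $0\le j\le t-2$ and $r=t-j$, define two events and a weight:
$$F_j=\{X_{j+1}\in D_r(X_j)\},\qquad G_j=\{X_j\in D_{r-1}(X_{j+1})\},$$
$$\rho_j=\frac{u_{j+1}(X_{j+1})}{u_j(X_j)}\cdot\frac{h_{r-2}(X_j)}{h_{r-1}(X_{j+1})}.$$
In the rest of this section, sums and products over $j$ run over these $\tau$ indices.

**PROPOSITION 4.2.** *We have*
$$\sum_j\Pr{}^*[F_j]\le2/\theta^3,\qquad\sum_j\mathbf E^*[\rho_j\mathbf 1_{G_j}]\le2/\theta^3,\qquad\sum_j\mathbf E^*\rho_j\le\tau.$$

**PROOF.** By (5), $P_r^*(x,y)\le Q_r(x,y)$ for $y\in D_r(x)$. So the first bound follows from Proposition 4.1.

Now let $(x,y)$ be a possible value of $(X_j,X_{j+1})$. Its conditional probability is $\pi(x)P(x,y)u_j(x)v_{r-1}(y)/\mu_t$. Multiplying by the corresponding value of $\rho_j$ and using $\pi(x)P(x,y)=\pi(y)P(y,x)$ gives
$$\frac{\pi(y)u_{j+1}(y)v_{r-1}(y)}{\mu_t}\cdot P(y,x)\frac{h_{r-2}(x)}{h_{r-1}(y)}=\Pr{}^*[X_{j+1}=y]\;Q_{r-1}(y,x).$$
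Summing over all possible pairs shows that $\mathbf E^*\rho_j\le1$, which is the third bound. Summing over those with $x\in D_{r-1}(y)$ bounds $\mathbf E^*[\rho_j\mathbf 1_{G_j}]$ by term $j+1$ of the sum in Proposition 4.1. This gives the second bound. $\square$

Let $\Lambda=\mu_t^2/(\pi(A)\pi(B))$.

**PROPOSITION 4.3.** *With $\Pr^*$-probability at least $1-2\theta$, we have $\prod_j\rho_j\ge\lambda^{2\tau}\theta^3\Lambda$.*

**PROOF.** By (4), $h_{r-2}\ge\lambda^2h_r$. After this substitution the product telescopes:
$$\prod_j\rho_j\ge\lambda^{2\tau}\,\frac{u_{t-1}(X_{t-1})\,h_t(X_0)}{u_0(X_0)\,h_1(X_{t-1})}\ge\lambda^{2\tau}\theta\,u_{t-1}(X_{t-1})\,v_t(X_0).$$
The formula for the distribution of $X_0$ shows that $v_t(X_0)<\theta\mu_t/\pi(A)$ has probability at most $\theta$. Likewise, $u_{t-1}(X_{t-1})<\theta\mu_t/\pi(B)$ has probability at most $\theta\sum_x\pi(x)v_1(x)/\pi(B)=\theta$. $\square$

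### 4.4 Proof of Lemma 3.2

Since $\Lambda\le1$, condition (ii) implies $\theta^5\tau\ge100$. By Proposition 4.2 and Markov's inequality, with $\Pr^*$-probability at least $1-5\theta$ the conclusion of Proposition 4.3 holds together with
$$\sum_j\mathbf 1_{F_j}\le2/\theta^4,\qquad\sum_j\rho_j\mathbf 1_{G_j}\le2/\theta^4,\qquad\sum_j\rho_j\le\tau/\theta.\tag{6}$$

We claim that every such path has an index $j$ at which neither $F_j$ nor $G_j$ occurs. Suppose otherwise. Let $\kappa=1/(\theta^3\tau)\le1$. Put $\rho'_j=\kappa\rho_j$ if $F_j$ occurs, and $\rho_j'=\rho_j$ if it does not. In the latter case $G_j$ occurs, so (6) gives $\sum_j\rho'_j\le3/\theta^4$. By the inequality of arithmetic and geometric means,
$$\prod_j\rho_j\le\kappa^{-2/\theta^4}\left(\frac3{\theta^4\tau}\right)^\tau.$$
The first factor is at most $e^{2\tau}$, because
$$\ln(1/\kappa)=\ln(\theta^5\tau)+\ln(\theta^{-2})\le(\theta^5\tau-1)+1/\theta\le\theta^4\tau.$$
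Comparing with Proposition 4.3, and using $\lambda\ge1/2$ and $\tau\ge3$, we obtain
$$\Lambda\le\left(\frac{12e^2}{\theta^5\tau}\right)^\tau.$$
Since $12e^2<100$, this contradicts (ii) and proves the claim.

At an index where neither event occurs,
$$p_{r-2}(X_j)\ge\lambda p_{r-1}(X_{j+1})\ge\lambda^2p_r(X_j).$$
Together with $h_{r-2}\ge\lambda^2h_r$, this gives
$$v_{t-j-2}(X_j)\ge\lambda^4v_{t-j}(X_j).\tag{7}$$

Let $E_j$ be the event that $X_0\in A$ and $j$ is the first index satisfying (7). It depends only on $X_0,\dots,X_j$, and we have shown that $\sum_j\Pr^*[E_j]\ge1-5\theta$. The Markov property of the unconditioned chain now yields
$$\begin{aligned}\mu_{t-2}&\ge\sum_j\mathbf E[\mathbf 1_{E_j}v_{t-j-2}(X_j)]\ge\lambda^4\sum_j\mathbf E[\mathbf 1_{E_j}v_{t-j}(X_j)]\\&=\lambda^4\mu_t\sum_j\Pr{}^*[E_j]\ge(1-9\theta)\mu_t.\qquad\square\end{aligned}$$

## 5. PROOF OF THE SOUNDNESS LEMMA

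### 5.1 Overview of the proof

Put $\eta=b/M\le\epsilon\delta/C_0$. All implied constants in this section are absolute and do not depend on $C_0$.

Let $U$ be the union of the removed parts if the tester accepts, and let $U=\emptyset$ if it rejects. On acceptance, the last phase makes it likely that $[n]\setminus U$ has little influence. To apply Proposition 2.3, we must shrink $U$ to at most one coordinate per removed part while keeping this influence small.

Section 5.2 restricts attention to a fixed set $H$ of at most $b$ coordinates. Section 5.3 shows that each phase reaches a state with few unstable inputs. Section 5.4 converts this into bounds on influence. Section 5.5 uses those bounds to control the elements of $H$ that are lost by sharing a part.

### 5.2 Frequently removed coordinates

Define
$$H=\{i\in[n]:\Pr[i\in U]\ge\delta/4\},$$
where the probability is over the whole execution. Thus $H$ is not random.

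**PROPOSITION 5.1.** *We have $|H|\le b$. Moreover, with probability at least $1-\delta/2$,*
$$\operatorname{Inf}_f\big([n]\setminus(U\cap H)\big)\le2\operatorname{Inf}_f([n]\setminus U).\tag{8}$$

**PROOF.** Suppose that $H$ has a subset $H'$ of size $b$. Each removed part $I$ satisfies $|I\cap H'|\le1+\binom{|I\cap H'|}2$. So $|U\cap H'|$ is at most $k$ plus the number of times, over all phases, that a pair from $H'$ shares a part. Taking expectations,
$$\frac{\delta b}4\le\mathbf E|U\cap H'|\le k+\binom b2\sum_{a\ge0}\frac1{2^aM}\le\frac{\delta b}{16}+\eta b.$$
This is impossible for $C_0\ge8$.

For the second claim, let $\beta=\Pr_T[T\not\subseteq H]$ and $Y=\Pr_T[T\not\subseteq H,\ T\subseteq U]$. A fixed set $T\not\subseteq H$ lies in $U$ with probability at most $\delta/4$, so $\mathbf EY\le\delta\beta/4$. Hence $Y\le\beta/2$ with probability at least $1-\delta/2$. In that case
$$Y\le\beta-Y\le\Pr_T[T\not\subseteq U]=\operatorname{Inf}_f([n]\setminus U).$$
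By (2), the left side of (8) equals $\operatorname{Inf}_f([n]\setminus U)+Y$. $\square$

### 5.3 Unstable inputs

At any moment of the execution, call $x$ *unstable* if
$$\Pr_{R,y}[f(y_Rx_{\bar R})\ne f(x)]>1/4,$$
where $R$ and $y$ are drawn as in step (a) of a trial. Call $x$ *stable* otherwise. The *instability* of a round is the $\Omega$-measure of the unstable inputs at its start.

If $a<L$ and phase $a$ is reached, let $\gamma_a$ be twice the smallest instability of a round in phase $a+1$. In all other cases, let $\gamma_a=0$.

**PROPOSITION 5.2.** *For every $a$, $\;\mathbf E\gamma_a\le64\,\eta\,2^{-a/2}$.*

**PROOF.** Consider a phase $a\ge1$. Call a round *productive* if it rejects or removes more than $2^a/16$ parts.

Suppose that a round draws an unstable $x$. Until the round becomes productive, each of its trials succeeds with conditional probability at least
$$\frac14-\frac1{16}-\frac1{16}=\frac18.$$
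The first loss bounds the probability of selecting a part that has been removed since the round began. The second bounds the probability of selecting more than $16M$ parts, by Markov's inequality.

Let $z=15/16$. Since $z^{16}\le1/2$, we have $z^{-1}(7/8+z^{16}/8)\le1$. Thus $z^{\text{credit}}$ is a supermartingale until the round becomes productive or its credit reaches zero. This happens after a bounded number of trials, and the initial value is $z$. So the credit reaches zero first with probability at most $z$, and the round is productive with probability at least $1/16$.

The phase has at most $16k/2^a+1\le2b/2^a$ productive rounds. The expected sum of the instabilities of its executed rounds is therefore at most $32b/2^a$. If phase $a-1$ is reached, all $N_a$ rounds were executed. Hence
$$\mathbf E\gamma_{a-1}\le\frac{64b}{2^aN_a}\le64\,\eta\,2^{-a/2}.\qquad\square$$

### 5.4 Weights of live coordinates

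For the analysis only, we define sets of *live* coordinates $H=V_L\supseteq V_{L-1}\supseteq\dots\supseteq V_0$. The set $V_a$ is determined before phase $a$ starts, and it is contained in $S$ at that time. Give each $i\in V_a$ the weight
$$w_a(i)=\mathbf E_T\Big[\mathbf 1[i\in T]\exp\big(-|T\cap V_a|/2^a\big)\Big],$$
and write $w_a(K)=\sum_{i\in K}w_a(i)$.

In each part of the partition of phase $a$ that meets $V_a$, keep one element of $V_a$ of largest weight. Let $K_a$ consist of the other elements of $V_a$, which we call *discarded*. When phase $a-1$ starts, put
$$V_{a-1}=(V_a\setminus K_a)\cap S.$$
For phases that are never reached, put $V_a=K_a=\emptyset$.

**PROPOSITION 5.3.** *In every execution, each $K\subseteq V_a$ satisfies $\operatorname{Inf}_f(K)\le\gamma_a+4w_a(K)$.*

**PROOF.** For $a=L$ we have $|V_L|\le2^L$, so $w_L(K)\ge\operatorname{Inf}_f(K)/e$ by (2). The claim is trivial for a phase that is not reached.

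In the remaining case, consider the start of the round of phase $a+1$ that defines $\gamma_a$. With $R$ and $y$ drawn as at that moment, let
$$\tilde f(x)=\mathbf E_{R,y}\,f(y_Rx_{\bar R})\in\mathbb R^{\mathcal Y}.$$
By Theorem 2.4, $\tilde f^T=(1-2^{-a-1})^{s(T)}f^T$, where $s(T)$ is the number of parts that remain at that moment and meet $T$. The elements of $V_a$ lie in distinct remaining parts, so $s(T)\ge|T\cap V_a|$. Therefore
$$\sum_{T\cap K\ne\emptyset}\|\tilde f^T\|_2^2\le\sum_{T\cap K\ne\emptyset}e^{-|T\cap V_a|/2^a}\|f^T\|_2^2\le w_a(K).\tag{9}$$

If $x$ is stable, the probability vector $\tilde f(x)$ gives mass at least $3/4$ to $f(x)$. So if $x$ and $x'$ are stable and $f(x)\ne f(x')$, then $\tilde f(x)$ and $\tilde f(x')$ differ by at least $1/2$ in two entries. In particular, $\|\tilde f(x)-\tilde f(x')\|^2\ge1/2$.

Now draw $x,y\sim\Omega$ and let $x'=y_Kx_{\bar K}$. Each of $x,x'$ is unstable with probability $\gamma_a/2$. By (1) and (9),
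$$\operatorname{Inf}_f(K)\le\gamma_a+2\,\mathbf E\|\tilde f(x)-\tilde f(x')\|^2\le\gamma_a+4w_a(K).\qquad\square$$

It follows that coordinates which stay live for a long time have small total weight in earlier phases.

**COROLLARY 5.4.** *In every execution, $w_a(V_j)\le2^a\gamma_j+2^{j+1}$ for all $j\le a$.*

**PROOF.** Let $r=|T\cap V_j|$, and let $K$ contain each element of $V_j$ independently with probability $2^{-a}$. Using $V_j\subseteq V_a$ and $ze^{-z}\le1-e^{-z}$, we get
$$w_a(V_j)\le\mathbf E_T\big[re^{-r/2^a}\big]\le2^a\,\mathbf E_T\big[1-(1-2^{-a})^r\big]=2^a\,\mathbf E_K\operatorname{Inf}_f(K).$$
By Proposition 5.3 for phase $j$, this is at most $2^a\gamma_j+4w_j(V_j)$. Finally, $w_j(V_j)=\mathbf E_T[re^{-r/2^j}]\le2^j/e$. $\square$

### 5.5 Discarded coordinates

The next bound does not grow with the number of phases. This is what keeps the second term of Theorem 1.2 linear in $k$.

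**PROPOSITION 5.5.** $\mathbf E\sum_a\operatorname{Inf}_f(K_a)=O(\eta)$.

**PROOF.** By Propositions 5.2 and 5.3, it suffices to prove that $\mathbf E\sum_aw_a(K_a)=O(\eta)$. Define
$$\Psi_a=\sum_{\{i,i'\}\subseteq V_a}\min\{w_a(i),w_a(i')\},$$
where the sum is over pairs of distinct elements. Every discarded coordinate shares its part with a kept coordinate of at least the same weight. Given the history before phase $a$, which determines $V_a$ and $w_a$, each pair shares a part with probability $1/(2^aM)$. Hence
$$\mathbf E\sum_aw_a(K_a)\le\frac1M\,\mathbf E\sum_a2^{-a}\Psi_a.\tag{10}$$

We bound the last sum in each execution separately. For $i\in H$, let $\ell(i)$ be the least $j$ with $i\in V_j$. Name the elements of each pair so that $\ell(i')\le\ell(i)$. Then $i'\in V_{\ell(i)}$, and the pair contributes at most $w_a(i')$. So
$$\Psi_a\le\sum_{i\in V_a}w_a(V_{\ell(i)}).$$

For $i\in V_a$, apply Corollary 5.4 with $j=\max\{\ell(i),\lceil a/2\rceil\}\le a$. Since $V_{\ell(i)}\subseteq V_j$, we obtain
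$$2^{-a}w_a(V_{\ell(i)})\le\sum_{j'\ge a/2}\gamma_{j'}+2^{\ell(i)+1-a}+2^{1-\lfloor a/2\rfloor}.$$
Summing first over $a\ge\ell(i)$ and then over $i\in H$ gives
$$\sum_a2^{-a}\Psi_a\le b\Big(12+\sum_j(2j+1)\gamma_j\Big).$$
By Proposition 5.2, the right side has expectation $O(b)$. So (10) is $O(b/M)=O(\eta)$. $\square$

### 5.6 Proof of Lemma 3.3

In phase 0, every trial selects all of the remaining parts, of which there are at most $M$. The first trial of a round thus succeeds with probability exactly $\operatorname{Inf}_f(S)$, given the history before the round. At most $k+1$ trials succeed in any execution. So the expected sum of these influences, over the executed rounds of phase 0, is at most $k+1$.

If the tester accepts, all $N_0=M$ rounds are executed, and $S\supseteq[n]\setminus U$ throughout. Therefore
$$\mathbf E\big[\mathbf 1_{\rm accept}\operatorname{Inf}_f([n]\setminus U)\big]\le(k+1)/M\le\eta.\tag{11}$$

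Suppose that the tester accepts, and let $J=(U\cap H)\setminus\bigcup_aK_a$. If a part $I$ is removed in phase $a$, then $J\cap I\subseteq V_a\setminus K_a$, and so $|J\cap I|\le1$. Hence $|J|\le k$. If (8) also holds, then Proposition 2.3 and subadditivity give
$$\epsilon\le\operatorname{Inf}_f([n]\setminus J)\le2\cdot\mathbf 1_{\rm accept}\operatorname{Inf}_f([n]\setminus U)+\sum_a\operatorname{Inf}_f(K_a).$$
The right side has expectation $O(\eta)$, by (11) and Proposition 5.5. Proposition 5.1 and Markov's inequality now show that
$$\Pr[\text{accept}]\le\frac\delta2+O\!\left(\frac\eta\epsilon\right)\le\frac\delta2+O\!\left(\frac\delta{C_0}\right)\le\delta$$
when $C_0$ is large enough. $\square$

## APPENDIX

### A. PROOF OF PROPOSITION 3.1

Let $m=k-d+2g$. The $m$ row positions chosen for $Z_m$ are distinct except with probability at most $m^2/N=O_\epsilon(1/k)$. Condition on any choice of distinct positions. The chosen rows are then independent and uniform. We require two properties.

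1. The $2^d$ columns of $Z_m$ are distinct. This fails with probability at most $4^d2^{-m}$.
2. Any $g$ of the chosen rows vanish simultaneously on at most a $2^{1-g}$ fraction of the columns. By the Chernoff bound, this fails with probability at most $m^g\exp(-2^{d-g}/3)$.

Since $k\le2^d<2k$, both failure probabilities are $O_\epsilon(1/k)$. Assume that both properties hold, and write $f=f_{Z_m}$ and $F=(-1)^f$.

Let $f'$ be any $k$-junta. The address coordinates and the chosen data coordinates number $k+2g$ in total, and $f'$ ignores at least $2g$ of them. So it ignores a set $W$ of $g$ coordinates that are either all address coordinates or all chosen data coordinates. Writing $\mathbf E_W$ for averaging over the coordinates in $W$, we have
$$1-2\Pr[f\ne f']=\mathbf E\big[(\mathbf E_WF)\,(-1)^{f'}\big]\le\|\mathbf E_WF\|_2.$$

Suppose that $W$ consists of address coordinates. For each setting of the other address bits, property 1 shows that $\mathbf E_WF$ is an average of $2^g$ distinct characters of $x$. By orthogonality, $\|\mathbf E_WF\|_2^2=2^{-g}$.

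Suppose instead that $W$ consists of chosen data coordinates. Then $\mathbf E_WF$ vanishes at the address $\alpha$ unless all $g$ corresponding rows are zero in column $\alpha$. By property 2, $\|\mathbf E_WF\|_2^2\le2^{1-g}$.

In both cases, $\Pr[f\ne f']\ge(1-2^{(1-g)/2})/2\ge\epsilon$. $\square$
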